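\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,tcolorbox}
\usepackage[authoryear,square]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\Lambda}
\newcommand{\en}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{The Limits of Weighted Voting in the Continuous Boosting Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study boosting with $[-1,1]$-valued weak hypotheses of edge $\delta$, run for
$T=2\gamma/\delta^2$ rounds. Wang and Kohn showed that the unweighted majority vote has
asymptotic minimax error $2\ell(\gamma)$, where $\ell(\gamma)$ is the error of
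boost-by-majority. We show that weights improve on $2\ell$ for every $\gamma$, but that no
weights reach $\ell$, although a vote of thresholded hypotheses does. For small $\gamma$ the
gap is polynomial and we find its exact order: the best weighted majority vote beats random
guessing by $\Theta(\gamma^{3/2})$, whereas $\frac12-\ell=\Theta(\gamma^{1/2})$. Thus a
weighted majority vote needs about $a^{2/3}/\delta^2$ rounds to reach error $\frac12-a$,
although about $a^2/\delta^2$ rounds suffice for another rule. The lower bound is not
asymptotic. It comes from an explicit adversary who skews every weighted vote at once.
\end{abstract}

\section{Introduction}

This paper asks how much a boosting algorithm can gain by weighting its weak hypotheses, when
each of them reports a confidence along with its prediction. \citet{WK} found the asymptotic
minimax error of this problem under the assumption that the final hypothesis is an unweighted
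vote. We remove that assumption. Our results consist of (a) weighted votes that beat their lower
bound, and (b) adversaries that limit all weighted votes, including those whose weights are
optimized after the last round.

The \emph{continuous boosting game} has $N$ distinct examples $x_i$ with labels
$y_i\in\{\pm1\}$, an edge $\delta\in(0,\frac12]$, and $T$ rounds. In round $t$,
\begin{itemize}
\item the player chooses a probability distribution $p_t$ on the examples;
\item the adversary answers with a $[-1,1]$-valued hypothesis $h_t$ whose \emph{moves}
$z_{t,i}=y_ih_t(x_i)$ satisfy $\sum_i p_{t,i}z_{t,i}\ge\delta$.
\end{itemize}
At the end the player outputs a function $F$, and its loss is the fraction of examples with
$y_iF(x_i)\le0$. As is usual in drifting games, we call the examples \emph{chips}. We compare
four forms of the final hypothesis:
\begin{tcolorbox}
\begin{enumerate}
\item[F1.] the majority vote $F=\sum_t h_t$;
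\item[F2.] a weighted majority vote $F=\sum_t\alpha_th_t$, with $\alpha_t\ge0$;
\item[F3.] a linear vote $F=\sum_t\alpha_th_t$, with $\alpha_t\in\R$; and
\item[F4.] a thresholded vote $F=\sum_t\sign(h_t-\theta_t)$, with $\theta_t\in[-1,1]$.
\end{enumerate}
\end{tcolorbox}
\noindent
The weights and thresholds may depend on the entire play. Throughout, we set
\[
\gamma=\frac{\delta^2T}{2},\qquad
\ell=\ell(\gamma)=\frac1{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}\,dx .
\]

Let us recall what is known. For $\pm1$-valued hypotheses, the boost-by-majority algorithm of
\citet{Freund} uses F1, and its error bound tends to $\ell$ as $T\to\infty$ with $\gamma$ fixed.
It is optimal in the worst case, so weights are of no use there \citep[Chapter~13]{SF}.
Confidence-rated hypotheses were studied by \citet{SS}, whose algorithms output weighted votes.
\citet{Schapire} formulated the game above with F1 as a drifting game, and
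\citet[Theorem~2]{WK} showed that its minimax loss tends to $2\ell$ when $N$ is large. For
$\delta=0$, the same factor of two occurs in prediction with continuous experts \citep{MS} and
in the sharp tail bounds for martingales of \citet{Bentkus} and \citet{Dz}. These results place
the loss of F2 between $\ell$ and $2\ell$, and exclude neither endpoint.

Let $\la(T,\delta)$ be the least loss that the player can guarantee with F2 for every $N$. Let
$\underline\la(\gamma)$ and $\overline\la(\gamma)$ be its lower and upper limits as $T\to\infty$
with $\gamma$ fixed. Our main results are the following, in which $c$ and $C$ are positive
absolute constants.

\begin{theorem}\label{thm:cubic}
For all $\delta\in(0,\frac12]$ and $T\ge1/\delta$,
\[
\la(T,\delta)\ge\tfrac12-C\gamma^{3/2}.
\]
The exponent is sharp: for $0<\gamma\le\frac12$,
\[
\overline\la(\gamma)\le\tfrac12-c\gamma^{3/2}.
\]
\end{theorem}

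\begin{theorem}\label{thm:all}
For every $\gamma>0$,
\[
\bigl(1+c\min\{1,\sqrt\gamma\}\bigr)\,\ell\le\underline\la(\gamma)\le\overline\la(\gamma)<2\ell,
\]
and the lower bound also holds for F3. Moreover,
$\limsup_{\gamma\to\infty}\overline\la(\gamma)/\ell(\gamma)\le1.46$.
\end{theorem}

A number of chips polynomial in $T$ suffices for both lower bounds. For comparison, randomized
rounding shows that F4 attains $\ell$ (Remark~\ref{rem:F4}). The three kinds of vote therefore
behave very differently as $\gamma\to0$:
\[
\text{F1: }\ 1-\Theta(\gamma^{1/2}),\qquad
\text{F2: }\ \tfrac12-\Theta(\gamma^{3/2}),\qquad
\text{F4: at most }\ \ell=\tfrac12-\Theta(\gamma^{1/2}).
\]
In particular, with confidence-rated hypotheses, no algorithm that outputs a weighted vote is
asymptotically optimal.

Voting is known to be suboptimal in a different setting. \citet{AGHM} showed that more
complicated aggregation rules save rounds when the weak hypotheses come from a class of bounded
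VC dimension. Our separation puts no restriction on the class, and it disappears for binary
hypotheses.

Two of our tools are borrowed. We pass between the game and the law of a single chip by
adapting the potentials and the probabilistic adversary of \citet{Schapire}. We create skewness
by correlating a move with the size of later moves, a mechanism known in finance as the leverage
effect \citep{Black,Heston}. The main new ingredient is a multiscale construction that applies
this mechanism to all nonnegative weight vectors simultaneously.

Section~\ref{sec:ideas} reduces the game to a question about one chip and explains the exponent
$3/2$. Sections~\ref{sec:short} and~\ref{sec:long} describe the strategies behind
Theorems~\ref{thm:cubic} and~\ref{thm:all}. Complete proofs are in
Appendices~\ref{app:red}--\ref{app:long}.

\section{The Main Ideas}\label{sec:ideas}

\subsection{The Weighted Game and its Minimax Loss}

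Call the law $\nu$ of a random vector $z\in[-1,1]^T$ \emph{admissible} if
$\E[z_t\mid z_1,\dots,z_{t-1}]=\delta$ for each $t$. A mixture of admissible laws is admissible.
Appendix~\ref{app:red} shows that
\begin{equation}\label{eq:value}
\la(T,\delta)=\sup_{\nu\text{ admissible}}\ \inf_{\alpha\ge0}\ \nu(\alpha\cdot z\le0).
\end{equation}
For $\alpha\ge0$, $\alpha\neq0$, the margin $\alpha\cdot z$ has positive mean. The adversary
needs a single law under which all these margins are nevertheless negative about half the time.

\subsection{The Role of Skewness, and the Origin of the Exponent}\label{sec:heur}

This subsection is heuristic, and the proofs do not rely on it. For a nearly Gaussian margin of
unit variance, Taylor expansion suggests that
\[
\PP(\text{margin}>0)-\tfrac12\approx
\frac1{\sqrt{2\pi}}\Bigl(\text{mean}-\frac{\text{third central moment}}6\Bigr).
\]
The adversary creates a positive third moment by making larger moves on chips that have
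recently moved up. This contributes terms $\alpha_s\alpha_t^2$ with $s\le t$. The player should
therefore collect variance early and mean late.

Rescale time to $[0,1]$ and margins by $\sqrt T$, and put $\mu=\delta\sqrt T$. Large weights on
a sparse random set of early rounds give noise with variance of order one and almost no mean.
Suppose the player follows them by weight $h$ on a window of length $L$. The mean is then
$h\mu L$, and the adversary has two responses.
\begin{itemize}
\item It can skew the window on all chips. This costs the player $h^3L^{3/2}$.
\item It can keep a fraction $v=h\sqrt L$ of the chips \emph{quiet}, with moves of size $v$,
until a random time. For a chip that wakes inside the window, the early noise is too small to
hide the skewness. This costs the player $vL=hL^{3/2}$. A larger fraction would not help,
because quiet chips are $1/v$ times more sensitive to the mean.
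\end{itemize}
The mean exceeds both costs only if $h^2\lesssim\mu/\sqrt L$ and $L\lesssim\mu^2$. The best
choice is $h\approx1$ and $L\approx\mu^2$, which gives an advantage of order $\mu^3$, that is,
of order $\gamma^{3/2}$.

\subsection{Notation}

We write $\mu=\delta\sqrt T=\sqrt{2\gamma}$. The standard normal density and distribution
function are $\phi$ and $\Phi$, so that $\ell=\Phi(-\mu)$. The letter $W$ denotes a Brownian
motion, and $\xi$ a standard normal variable independent of everything else. The Euclidean norm
is $\|\cdot\|$. For a set $A$ of rounds, $A_{\le t}$ and $A_{\ge t}$ consist of its elements up
to $t$ and from $t$ on. The constants $c$ and $C$ may change from line to line. Player
strategies are deterministic.

\section{Short Games}\label{sec:short}

\subsection{The Player's Weights and Potential}

The player uses the weights of Section~\ref{sec:heur} with $h=1$. The difficulty is to find a
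window in which few quiet chips wake up. If $Q_s$ is the quadratic variation of a chip up to
time $s$, we track the potential
\begin{equation}\label{eq:potential}
u(s,L)=\E\,\frac{\mu L}{\sqrt{Q_s+\mu^2L^2}} .
\end{equation}
Either the window $[s,s+L]$ gives an advantage comparable to $u(s,L)$, or the potential drops by
a definite factor across it. Since $Q_s\le1$, it cannot keep dropping. This leads to
Theorem~\ref{thm:short-upper} in Appendix~\ref{app:short}.

\subsection{The Adversary's Law}\label{sec:law}

Let $U_t$ be the average of six independent uniform variables on $[-1,1]$, and let
$\eps_t,\eps'_t$ be uniform signs, all independent. Given sets $I_t\subset\{1,\dots,t\}$, our
building block is
\begin{equation}\label{eq:block}
X_t=U_t+\kappa\bigl(\eps_t+\chi_t(\eps)\,\eps'_t\bigr),\qquad
\chi_t(\eps)=\mathbf 1\Bigl\{\sum_{s\in I_t}\eps_s>0\Bigr\}.
\end{equation}
Here $\kappa\le\frac12$ is an absolute constant, fixed in Lemma~\ref{lem:skew}. The $X_t$ are
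martingale differences bounded by $2$. The last term adds noise in round $t$ when the signs in
$I_t$ have mostly pointed up.

A \emph{component} consists of an interval $J$ of active rounds, a quiet level $v\in(0,1]$, and
sets $I_t\subset J_{\le t}$ for $t\in J$. We take $I_t=\emptyset$ for $t\notin J$. The component
defines the admissible law
\[
z_t=\delta+\tfrac14X_t\quad(t\in J),\qquad z_t=\delta+\tfrac v4X_t\quad(t\notin J).
\]

Fix an integer $n\ge1$, which will be of order $\delta^2T^2$. For $j\ge0$ put $\lambda=2^j$.
Starting from round $1$, cut the rounds into consecutive \emph{$j$-blocks} of length
$\lambda^{12}n$, and also into consecutive \emph{$j$-cells} of length $\lambda^2n$. The last
block and the last cell may be shorter. Each $j$-cell lies in a $j$-block, and each $j$-block
lies in a $(j+1)$-block. Write $v(E)=\sqrt{En/(128T)}$. We use three kinds of components, each
with a mass $w$.
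\begin{enumerate}
\item[(a)] For each $j\ge0$: all rounds are active, $v=1$, and $I_t=D_{\le t}$, where $D$ is the
$j$-block containing $t$. The mass is $w=1/\lambda$.
\item[(b)] For each $j$ with $\lambda^{12}n<T$ and each $j$-block $D$: we take $J=D$ and
$v=v(E)$ with $E=(2\lambda)^7$, and $I_t=P_{\le t}$, where $P$ is the $j$-cell containing $t$.
The mass is $w=v\lambda^{11}n/T$.
\item[(c)] For each $j$ with $\lambda^{12}n<T$, each $j$-cell $P$, and each power of two
$E\in(\lambda^{-14},(2\lambda)^7]$: the interval $J$ runs from the start of $P$ to the end of
its $j$-block, $v=v(E)$, and $I_t=P_{\le t}$. The mass is $w=v\lambda n/T$.
\end{enumerate}
In (b) and (c) we have $v^2\le\lambda^7n/T\le1$, as required. Let $\nu_n$ be the mixture of all
components, with probabilities proportional to their masses.

Each weight $\alpha_s$ adds to the mean of the margin, and also to its skewness through the
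weights that follow it. Suppose the mean wins in some round. Components (a) then bound the
squared weights after that round, at every scale. Given these bounds, components (c) cancel the
later gains outside a few cells per block, and components (b) leave little to gain inside those
cells. The result is Theorem~\ref{thm:short-lower} in Appendix~\ref{app:short}.

\subsection{Application to the Number of Boosting Rounds}

\begin{theorem}\label{thm:rounds}
Let $a\ge C\delta^{3/2}$. A player who outputs a weighted majority vote, and guarantees loss at
most $\frac12-a$ for every $N$, needs $T\ge c\,a^{2/3}/\delta^2$ rounds. Conversely, for each
fixed $a\in(0,c)$ and all sufficiently small $\delta$, $Ca^{2/3}/\delta^2$ rounds suffice.
\end{theorem}

\begin{proof}
By appending rounds of weight zero, the player obtains the same guarantee in
$T'=\max\{T,\lceil1/\delta\rceil\}$ rounds. Theorem~\ref{thm:cubic} gives
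$T'\ge c\,a^{2/3}/\delta^2$. The assumption on $a$ makes this larger than
$\lceil1/\delta\rceil$, so $T'=T$. For the converse, take $\gamma=Ca^{2/3}$ and
$T=\lceil2\gamma/\delta^2\rceil$, and apply the upper bound of Theorem~\ref{thm:cubic} with the
edge $\sqrt{2\gamma/T}\le\delta$.
\end{proof}

\begin{remark}
One thresholded hypothesis already has advantage $\delta/2$ (Remark~\ref{rem:F4} with $T=1$). A
weighted majority vote needs $\Omega(\delta^{-4/3})$ rounds just to match it.
\end{remark}

\section{Games of Arbitrary Length}\label{sec:long}

\subsection{The Player's Weights}

To force the loss $2\ell$ against F1, the adversary must stop the losing chips so that their
final margins are zero in the limit. A small random perturbation of the weights rescues half of
them. The adversary can respond by pushing them further, but then fewer chips arrive.
Theorem~\ref{thm:long-upper} in Appendix~\ref{app:long} quantifies this tradeoff.

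\subsection{The Adversary's Law}

On most chips the adversary plays independent biased signs. A vote that is nearly optimal on
these chips must nearly agree with the majority. On a small fraction of the chips, the adversary
replaces the last moves by their mean $\delta$ whenever the margin is sufficiently negative.
Such a frozen trajectory is the average of its random continuations. A \emph{linear} vote that
misclassifies most of the continuations must therefore misclassify the frozen trajectory too.
This gives Theorem~\ref{thm:long-lower} in Appendix~\ref{app:long}.

\section{Conclusions}

The bound $2\ell$ of \citet{WK} can be improved by weighting, for every $\gamma$, but weighting
cannot remove the cost of confidence-rated hypotheses. In short games that cost is polynomial,
and the best advantage of a weighted majority vote has order exactly $\gamma^{3/2}$.

We have not found the exact limiting loss for fixed $\gamma$, and we make no claim about the
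running time of our players. The lower bound in Theorem~\ref{thm:cubic} uses both the
nonnegativity of the weights and the absence of a threshold. For F3 we prove only the lower
bound of Theorem~\ref{thm:all}, and the order of its advantage in short games remains open.

\appendix

\section{Theorems and Proofs for the Reduction to One Chip}\label{app:red}

We begin with the potential argument of \citet{Schapire}, for a loss that depends on the whole
trajectory of a chip.

\begin{lemma}\label{lem:dp}
Let $f:[-1,1]^T\to[0,1]$ be Borel and nonincreasing in each variable. For every $N$, the player
can ensure that
$\frac1N\sum_if(z_{1,i},\dots,z_{T,i})\le\sup_\nu\E_\nu f$, the supremum being over admissible
laws.
\end{lemma}

\begin{proof}
Put $f_T=f$ and $f_{t-1}(y)=\sup\E f_t(y,\zeta)$ for $y\in[-1,1]^{t-1}$, where $\zeta$ ranges
over finitely supported variables in $[-1,1]$ with mean $\delta$. Each $f_t$ is nonincreasing.
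Choosing nearly optimal $\zeta$ along a finite tree shows that $f_0\le\sup_\nu\E_\nu f$.

The number $f_{t-1}(y)$ is the value at $\delta$ of the concave envelope of $f_t(y,\cdot)$. So
there is a slope $b(y)$ with
\[
f_t(y,z)\le f_{t-1}(y)-b(y)(z-\delta)\qquad(-1\le z\le1).
\]
Taking $z=-1$, where $f_t(y,\cdot)$ is largest, shows that $b(y)\ge0$. The player weights each
chip in proportion to the slope at its history, and plays arbitrarily if all slopes vanish. The
average of $f_t$ over the chips is then nonincreasing in $t$.
\end{proof}

\begin{remark}\label{rem:F4}
If $\theta_t$ is uniform on $[-1,1]$, then $y_i\sign(h_t(x_i)-\theta_t)$ is a sign with mean
$z_{t,i}$. With independent thresholds, the probability $f(z)$ that F4 misclassifies a chip is
thus multilinear and nonincreasing. Hence $\E_\nu f=f(\delta,\dots,\delta)$ for every admissible
$\nu$. By Lemma~\ref{lem:dp}, the player can ensure that some choice of thresholds has loss at
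most $\PP\bigl(\mathrm{Bin}(T,\frac{1+\delta}2)\le\frac T2\bigr)$, which tends to $\ell$.
\end{remark}

The next theorem proves \eqref{eq:value}.

\begin{theorem}\label{thm:red}
Let $V$ be the right side of \eqref{eq:value}. For every $N$, the player can guarantee loss at
most $V$ with F2. Conversely, given an admissible $\nu$ and a player strategy, the adversary can
ensure that every $\alpha\in\R^T$ has loss at least
\[
\nu(\alpha\cdot z\le0)-CT\sqrt{\log(2T)/N}.
\]
\end{theorem}

\begin{proof}
A law is admissible exactly when $\E_\nu[(z_t-\delta)g(z_1,\dots,z_{t-1})]=0$ for all $t$ and
all continuous $g$. These laws form a weakly compact convex set, on which
$\nu\mapsto\nu(\alpha\cdot z\le0)$ is upper semicontinuous. So for any $V'>V$ there are
$\alpha^1,\dots,\alpha^m\ge0$ with $\min_k\nu(\alpha^k\cdot z\le0)<V'$ for every admissible
$\nu$. The vectors $(\nu(\alpha^k\cdot z\le0))_{k\le m}$ form a convex set disjoint from
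$[V',\infty)^m$. Separating the two sets gives a convex combination $f$ of the functions
$\mathbf 1\{\alpha^k\cdot z\le0\}$ with $\sup_\nu\E_\nu f\le V'$. By Lemma~\ref{lem:dp}, the
player can ensure that some $\alpha^k$ has loss at most $V'$. Losses are multiples of $1/N$, so
taking $V'$ close to $V$ proves the first assertion.

For the second, let $K=\lceil\sqrt{8N\log(4T)}\,\rceil$. We may assume $K\le N$. Sample
independent trajectories from $\nu$, one for each chip. In each round, move the $K$ heaviest
chips by $+1$ and give every other chip its sampled move.

Let $p_*$ be the $K$th largest weight in round $t$. If $p_*=0$, the move is legal. Otherwise,
condition on the samples before round $t$. Then $\sum_ip_{t,i}z_{t,i}-\delta$ has mean at least
$Kp_*/2$, and its random terms are independent and bounded by $p_*$. By Hoeffding's inequality,
the move is illegal with probability at most $e^{-K^2/(8N)}\le1/(4T)$. So all moves are legal
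with probability at least $\frac34$.

Halfspaces through the origin have VC dimension at most $T+1$. Hence, with probability at least
$\frac12$, their empirical frequencies in the sample are all within $C\sqrt{T/N}$ of their
probabilities \citep[Section~8.3]{Ver}. Some sample has both properties, and at most $KT$ of its
trajectories have been altered.
\end{proof}

For the upper bounds we pass to continuous time.

\begin{lemma}\label{lem:limit}
For each $\gamma>0$ there is a continuous martingale $(M_t)_{0\le t\le1}$ with $M_0=0$, whose
quadratic variation $Q$ is $1$-Lipschitz, such that
\[
\overline\la(\gamma)\le\PP\bigl(\mu(t-s)+M_t-M_s+\sigma\sqrt{Q_r}\,\xi\le0\bigr)
\]
for all $0\le s<t\le1$, $0\le r\le1$ and $\sigma\ge0$.
\end{lemma}

\begin{proof}
Choose admissible laws $\nu_T$ with $\inf_{\alpha\ge0}\nu_T(\alpha\cdot z\le0)\to
\overline\la(\gamma)$ along a sequence $T\to\infty$. Put
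\[
M^T_t=T^{-1/2}\sum_{k\le tT}(z_k-\delta),\qquad Q^T_t=T^{-1}\sum_{k\le tT}(z_k-\delta)^2 .
\]
At multiples of $1/T$ we have $\E|M^T_t-M^T_s|^4\le C(t-s)^2$ and
$0\le Q^T_t-Q^T_s\le(1+\delta)^2(t-s)$. So along a subsequence $(M^T,Q^T)$ converges in law to a
continuous pair $(M,Q)$, with $Q$ nondecreasing and $1$-Lipschitz. The martingales $M^T$ and
$(M^T)^2-Q^T$ are bounded in $L^2$, so their limits are martingales. Thus $Q$ is the quadratic
variation of $M$.

Let $B_k$ be independent Bernoulli variables of mean $\rho=T^{-1/2}$, and take the nonnegative
weights
\[
\alpha_k=\mathbf 1\{sT<k\le tT\}+\sigma\rho^{-1/2}B_k\mathbf 1\{k\le rT\}.
\]
Given $z$, the sum $(\rho T)^{-1/2}\sum_{k\le rT}B_kz_k$ has independent terms bounded by
$T^{-1/4}$. Its mean is $\sqrt\rho\,(M^T_r+O(1))$, which tends to zero in probability, and its
variance is $Q^T_r+o(1)$. After centering, its conditional characteristic function at $\theta$
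is therefore $e^{-\theta^2Q^T_r/2}+o(1)$, uniformly in $z$. It follows that
$T^{-1/2}\alpha\cdot z$ converges in law to the variable in the statement. Since $(-\infty,0]$
is closed, the portmanteau theorem completes the proof.
\end{proof}

\section{Theorems and Proofs for Short Games}\label{app:short}

We first estimate the advantage obtained from one window.

\begin{lemma}\label{lem:window}
Let $Y$ be the final value of a continuous martingale started at $0$, with total quadratic
variation $R\le L$. Let $q\ge0$, $0<d\le\sqrt L$, and $r=\sqrt{q^2+d^2}$. Then
\[
\PP(d+Y+q\xi>0)-\frac12\ge
c\,\frac dr-C\sqrt L\;\E\Bigl[\frac1r-\frac1{\sqrt{r^2+R}}\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\PP(d+x+q\xi>0)-\frac12$ and $m=\E\min\{R/r^2,1\}$. The expectation in the
statement is at least $cm/r$, so it suffices to show that
\[
\E\psi(Y)\ge c\,d/r-Cm\sqrt L/r .
\]
Let $Y'$ be the value of the martingale stopped when its quadratic variation reaches $r^2$. Then
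$\PP(Y'\ne Y)\le m$, $\E Y'=0$ and $\E Y'^2=r^2m$.

If $q\le d$, then $\psi\ge\Phi(\frac12)-\frac12$ on $[-d/2,\infty)$. Also
$\PP(Y<-d/2)\le m+4r^2m/d^2\le9m$. Since $r\le\sqrt{2L}$, the claim follows.

If $q>d$, then $\psi(x)=\Phi((d+x)/q)-\frac12$, $r^2\le2q^2$, and $\psi(0)\ge\phi(1)d/r$. When
$q\le\sqrt L$, we use $|\psi''|\le q^{-2}$. Taylor expansion gives
$\E\psi(Y)\ge\E\psi(Y')-m\ge\psi(0)-2m$, and again $r\le\sqrt{2L}$. When $q>\sqrt L$, we have
$m=\E R/r^2$, and we use $|\psi''(x)|\le(d+|x|)/q^3$. The Burkholder--Davis--Gundy inequality
$\E|Y|^3\le C\,\E R^{3/2}$ \citep[Chapter~IV]{RY} gives
\[
\psi(0)-\E\psi(Y)\le\frac{d\,\E Y^2+\E|Y|^3}{q^3}\le\frac{C\sqrt L\,\E R}{q^3}
\le\frac{Cm\sqrt L}r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:short-upper}
If $0<\mu\le1$, then $\overline\la(\gamma)\le\frac12-c\mu^3$.
\end{theorem}

\begin{proof}
Let $A$ be any positive number with $A\ge\frac12-\overline\la(\gamma)$. We show that
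$A\ge c\mu^3$. Take $M$ and $Q$ from Lemma~\ref{lem:limit}. For $L\le1$, the potential
\eqref{eq:potential} is nonincreasing in $s$ and satisfies
\begin{equation}\label{eq:u}
\mu L/\sqrt2\le u(s,L)\le1,\qquad u(s,2L)\le2u(s,L).
\end{equation}
Suppose $s+L\le1$. Use Lemma~\ref{lem:limit} with $t=s+L$, $r=s$ and $\sigma=1$. Then apply
Lemma~\ref{lem:window}, conditionally on the past at time $s$, with $q^2=Q_s$ and $d=\mu L$.
This gives
\[
A\ge c_1u(s,L)-\frac C{\mu\sqrt L}\bigl(u(s,L)-u(s+L,L)\bigr).
\]
Put $b=2A/c_1$. Whenever $u(s,L)>b$, it follows that
$u(s+L,L)\le(1-c_2\mu\sqrt L)\,u(s,L)$, where $c_1$ and $c_2$ are absolute. Consequently, if
$u(s,L)\le Hb$ with $H\ge1$, then $u(s',L)\le b$ for some
\begin{equation}\label{eq:time}
s'\le s+L+\frac{\sqrt L\,\log H}{c_2\mu},
\end{equation}
provided the right side is at most $1$.

Let $L_k=\theta\mu^22^{-k}$, where the absolute constant $\theta>0$ satisfies
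$2\theta+4\sqrt\theta/c_2\le\frac12$. For $K$ large, \eqref{eq:time} with $s=0$ and
$H=\max\{1,1/b\}$ gives a time $s_K\le\frac12$ with $u(s_K,L_K)\le b$. For $k=K-1,\dots,0$ in
turn, \eqref{eq:u} lets us apply \eqref{eq:time} with $H=2$, and we find $s_k$ with
$u(s_k,L_k)\le b$. These steps use a total time of at most
\[
\sum_{k\ge0}\Bigl(L_k+\frac{\sqrt{L_k}}{c_2\mu}\Bigr)\le\frac12,
\]
so they all fit in $[0,1]$. Finally $b\ge u(s_0,L_0)\ge\theta\mu^3/\sqrt2$.
\end{proof}

The lower bound rests on the following estimate. Its error terms are absorbed into the skewness
term, so it remains useful however small that term is.

\begin{lemma}\label{lem:skew}
There is an absolute $\kappa\in(0,\frac12]$ such that the sequence \eqref{eq:block} satisfies
\[
\PP(\beta\cdot X+d>0)-\frac12\le\frac{Cd}{\|\beta\|}
-\frac c{\|\beta\|^3}\sum_t\sum_{s\in I_t}\frac{\beta_s\beta_t^2}{\sqrt{|I_t|}}
\]
for all sets $I_t\subset\{1,\dots,t\}$, all nonzero $\beta\ge0$, and all $d\ge0$.
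\end{lemma}

\begin{proof}
We may assume $\|\beta\|=1$. Let $\Psi(x)=\PP(\beta\cdot U+x>0)-\frac12$, an odd function. The
characteristic function of $\beta\cdot U$ is
$g(\theta)=\prod_t\operatorname{sinc}^6(\beta_t\theta/6)$, where
$\operatorname{sinc}x=(\sin x)/x$. Since $\operatorname{sinc}^2x\le(1+x^2/3)^{-1}$ and
$\beta\cdot U$ has variance at most $1$,
\[
\max\{0,1-\theta^2/2\}\le g(\theta)\le(1+\theta^2/108)^{-3}.
\]
By Fourier inversion, $\Psi'\le C$. Using $\cos(\theta x)\ge1-\theta^2x^2/2$, we also get
\begin{equation}\label{eq:third}
\Psi'''(x)=-\frac1{2\pi}\int\theta^2g(\theta)\cos(\theta x)\,d\theta\le-c_0+C_0x^2
\end{equation}
with absolute constants. Fix $\kappa\le\frac12$ so that $12C_0\kappa^2\le c_0/2$.

For $x,y\in\{\pm1\}^T$ define
\[
G(x,y)=\E_{\eps'}\,\Psi\Bigl(\kappa\sum_t\beta_t\bigl(x_t+\chi_t(y)\eps'_t\bigr)\Bigr).
\]
The left side of the lemma is at most $Cd+\E G(y,y)$, with $y$ uniform. Let $x^{(s)}$ agree with
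$y$ in the first $s$ coordinates and consist of fresh uniform signs in the others. Since $G$ is
odd in $x$, we have $\E G(x^{(0)},y)=0$. Moreover
\begin{equation}\label{eq:hybrid}
\E G(x^{(s)},y)-\E G(x^{(s-1)},y)=\tfrac14\,\E\bigl[(G_{++}-G_{+-})-(G_{-+}-G_{--})\bigr].
\end{equation}
Here the subscripts give the values of $(x_s,y_s)$, and the other coordinates of $x$ are those
of $x^{(s)}$.

Changing $y_s$ from $-1$ to $+1$ changes $\chi_t$ exactly when $s\in I_t$ and
$\sum_{r\in I_t\setminus\{s\}}y_r\in\{0,1\}$. The change is from $0$ to $1$. Call such $t$
\emph{pivotal}. If $s\in I_t$, then $t$ is pivotal with probability at least
$1/(2\sqrt{|I_t|})$.

Switch on the pivotal terms one at a time, in increasing order of $t$. With $a=\kappa\beta_s$
and $b=\kappa\beta_t$, the contribution of $t$ to the bracket in \eqref{eq:hybrid} is the
expectation over $\eps'$ of
\begin{equation}\label{eq:mixed}
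\Bigl[\tfrac12\Psi(\zeta+b)+\tfrac12\Psi(\zeta-b)-\Psi(\zeta)\Bigr]_{\zeta=R-a}^{\zeta=R+a},
\qquad R=\kappa\sum_{r\ne s}\beta_rx_r+\kappa\sum_{r\in S}\beta_r\eps'_r .
\end{equation}
The set $S$ of terms that are already on depends only on $y$, and does not contain $t$. The
difference in \eqref{eq:mixed} equals $ab^2$ times an average of $\Psi'''$ over points within
$2\kappa$ of $R$. By \eqref{eq:third}, it is at most $ab^2(-c_0+2C_0R^2+8C_0\kappa^2)$.

Now condition on $t$ being pivotal. This fixes the sum $\Sigma\in\{0,1\}$ of $k=|I_t|-1$
exchangeable signs. If $k\ge2$, the product of any two of them has mean
$(\Sigma^2-k)/(k(k-1))\le0$. All other signs remain independent and unbiased. Hence
$\E x_rx_{r'}\le0$ for $r\ne r'$. Because $\beta\ge0$, the conditional mean of $R^2$ is at most
$2\kappa^2$, and the conditional mean of \eqref{eq:mixed} is at most $-c_0ab^2/2$. So
\eqref{eq:hybrid} is at most
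\[
-\frac{c_0\kappa^3}{16}\sum_{t:\,s\in I_t}\frac{\beta_s\beta_t^2}{\sqrt{|I_t|}} .
\]
Summing over $s$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:short-lower}
There is an absolute constant $K$ with the following property. If $T\ge1/\delta$ and
$n=\lceil K\delta^2T^2\rceil$, then the law $\nu_n$ of Section~\ref{sec:law} satisfies
\[
\nu_n(\alpha\cdot z>0)\le\tfrac12+C\delta^3T^{3/2}\qquad\text{for all }\alpha\ge0 .
\]
\end{theorem}

\begin{proof}
We may assume $\|\alpha\|^2=T$. For a set $A$ of rounds, put
$\en(A)=\frac1n\sum_{t\in A}\alpha_t^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{t\in A}\alpha_t\le\sqrt{|A|\,n\,\en(A)} .
\end{equation}

\emph{Step 1: summing over components.}
For a given component, let $\beta_t=\alpha_t$ on $J$ and $\beta_t=v\alpha_t$ elsewhere. Then
$\|\beta\|\ge v\sqrt T$, and $\alpha\cdot z>0$ means that
$\beta\cdot X+4\delta\sum_s\alpha_s>0$.

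When $\lambda^{12}n<T$, there are at most $2T/(\lambda^{12}n)$ blocks and at most
$2T/(\lambda^2n)$ cells, and (c) uses $21j+7$ values of $E$. Therefore
\[
1\le\sum w\le\sum\frac wv\le\sum_{j\ge0}2^{-j}\bigl(3+2(21j+7)\bigr)\le C .
\]
Apply Lemma~\ref{lem:skew} to each component, multiply by $w$, and add. We obtain
\begin{equation}\label{eq:sum}
\Bigl(\sum w\Bigr)\Bigl(\nu_n(\alpha\cdot z>0)-\frac12\Bigr)\le
\sum_s\alpha_s\Bigl(\frac{C_1\delta}{\sqrt T}-\frac{c_1\sqrt n}{T^{3/2}}\,H_s\Bigr),
\end{equation}
where $c_1$ and $C_1$ are absolute and do not depend on $K$, and
\[
H_s=\frac{T^{3/2}}{\sqrt n}\sum_{\text{components}}\frac w{\|\beta\|^3}
\sum_{t:\,s\in I_t}\frac{\alpha_t^2}{\sqrt{|I_t|}}\ \ge0 .
\]
Take $K=(64C_1/c_1)^2$. Call round $s$ \emph{uncovered} if $H_s<1/64$. Only uncovered rounds
contribute positively to \eqref{eq:sum}. Since $n\le(K+1)\delta^2T^2$, it suffices to prove that
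\begin{equation}\label{eq:goal}
\sum_{s\text{ uncovered}}\alpha_s\le Cn .
\end{equation}

\emph{Step 2: three lower bounds for $H_s$.}
Let $s$ lie in the $j$-cell $P$ and the $j$-block $D$. In component (a) we have $\|\beta\|^2=T$
and $|I_t|\le\lambda^{12}n$, so
\begin{equation}\label{eq:a}
H_s\ge\lambda^{-7}\en(D_{\ge s}).
\end{equation}
Now suppose $\lambda^{12}n<T$. In components (b) and (c) we have $|I_t|\le\lambda^2n$. If
$\en(J)\le E$, then $\|\beta\|^2\le v^2T+En\le2En$, and so $v/\|\beta\|^3\ge1/(32En\sqrt T)$.
Inserting the masses of (b) and (c) gives
\begin{align}
H_s&\ge2^{-12}\lambda^3\,\en(P_{\ge s})&&\text{if }\en(D)\le(2\lambda)^7,\label{eq:b}\\
H_s&\ge\frac{\en(D_{\ge s})}{32E}&&\text{if }\en(D_{\ge\min P})\le E,\label{eq:c}
\end{align}
where $E$ is any of the values allowed in (c).

\emph{Step 3: the rounds after the first uncovered one.}
If no round is uncovered, we are done. Otherwise let $s_0$ be the first uncovered round, and let
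$D^j$ be its $j$-block. By \eqref{eq:a},
\[
\en(D^j_{\ge s_0})\le2^{7j}\qquad\text{for every }j\ge0 .
\]
The rounds from $s_0$ on consist of $D^0_{\ge s_0}$ and, for each $j\ge0$, the $j$-blocks that
follow $D^j$ inside $D^{j+1}$. By \eqref{eq:cs}, the set $D^0_{\ge s_0}$ has total weight at
most $n$. For each $j$ there are fewer than $2^{12}$ of the later blocks. Each such block $D$
has $\en(D)\le(2\lambda)^7$. It is not the first $j$-block, so $\lambda^{12}n<T$.

\emph{Step 4: the uncovered weight in one such block.}
The rounds $s\in D$ with $\en(D_{\ge s})\le\lambda^{-14}$ form a final segment of $D$. By
\eqref{eq:cs}, their total weight is at most $n/\lambda$.

Every other round of $D$ satisfies $E/2<\en(D_{\ge s})\le E$ for one of the $21j+7$ values of
$E$ in (c). For fixed $E$, these rounds form an interval. If $s$ belongs to this interval and
its cell starts inside it, then \eqref{eq:c} gives $H_s>1/64$. So the uncovered rounds of the
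interval lie in a single cell $P$, the one containing its left endpoint. If $s$ is the first of
them, \eqref{eq:b} gives $\en(P_{\ge s})\le64\lambda^{-3}$. By \eqref{eq:cs}, their total weight
is at most $8n\lambda^{-1/2}$.

Adding these estimates,
\[
\sum_{s\text{ uncovered}}\alpha_s\le
n+2^{12}n\sum_{j\ge0}\bigl(2^{-j}+8(21j+7)2^{-j/2}\bigr)\le Cn ,
\]
which is \eqref{eq:goal}.
\end{proof}

Theorem~\ref{thm:cubic} follows from \eqref{eq:value} and Theorems~\ref{thm:short-upper}
and~\ref{thm:short-lower}.

\section{Theorems and Proofs for Games of Arbitrary Length}\label{app:long}

\begin{theorem}\label{thm:long-upper}
For every $\gamma>0$ we have $\overline\la(\gamma)<2\ell$. Moreover,
$\limsup_{\gamma\to\infty}\overline\la(\gamma)/\ell\le1.46$.
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{lem:limit}, and write $Q=Q_1$ and $Z=\mu+M_1$. Then
\begin{equation}\label{eq:noisy}
\overline\la(\gamma)\le\PP(Z+\sigma\sqrt Q\,\xi\le0)\qquad\text{for all }\sigma\ge0 .
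\end{equation}
By the Dambis--Dubins--Schwarz theorem \citep[Chapter~V]{RY}, $M_1=W_Q$ for a Brownian motion
$W$, in whose filtration $Q\le1$ is a stopping time.

Let $\tau$ be the time at which $\mu+W$ first hits $0$. We have
$\{Z\le0\}\subset\{\tau\le Q\}\subset\{\tau\le1\}$, and the last event has probability $2\ell$.
If $\PP(Z\le0)<2\ell$, take $\sigma=0$ in \eqref{eq:noisy}. Otherwise the three events agree
almost surely. Optional stopping gives $\E[Z;\tau\le Q]=0$, so $Z=0$ on these events, and
$Q\ge\tau>0$ there. The right side of \eqref{eq:noisy} then tends to $\ell$ as
$\sigma\downarrow0$. In either case $\overline\la(\gamma)<2\ell$.

For the second assertion, take $\sigma=1/(2\mu)$ and fix $\theta\in(0,1)$. The exponential
martingale inequality gives, as $\mu\to\infty$,
\[
\PP(Z+\sigma\sqrt Q\,\xi\le0,\ Q\le\theta)\le
\exp\Bigl(-\frac{\mu^2}{2\theta(1+\sigma^2)}\Bigr)=o(\ell).
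\]
On $\{Q>\theta\}$, the conditional probability of error is
$\Phi(-2\mu Z/\sqrt Q)\le\theta^{-1/2}\Phi(-2\mu Z)$. For $Z<0$ this uses the concavity of
$\Phi$ on $[0,\infty)$.

Let $a=\sqrt{\pi/8}$. Define $f(x)$ to be $1$ for $x\le-a$, $\frac12-\frac x{2a}$ on $[-a,0]$,
and $\Phi(-2x)$ for $x\ge0$. The middle piece is the tangent to $\Phi(-2x)$ at $0$. Hence
$\Phi(-2x)\le f(x)\le1$, and $f$ is convex on $[-a,\infty)$. Let $Y_t$ be the process
$\mu(\mu+W_t)$ stopped at $-a$. Then $f(Y_t)$ is a submartingale, so
$\E f(\mu Z)\le\E f(Y_Q)\le\E f(Y_1)$. By the reflection principle,
\[
\E f(Y_1)=\int_{-a}^\infty|f'(x)|
\Bigl[\Phi\Bigl(-\mu+\frac x\mu\Bigr)+\Phi\Bigl(-\mu-\frac{x+2a}\mu\Bigr)\Bigr]dx .
\]
After division by $\ell$, the bracket tends to $e^x+e^{-x-2a}$, and for $\mu\ge1$ it is at most
$1+e^{2|x|}$. By dominated convergence,
\[
\frac{\E f(Y_1)}\ell\longrightarrow
\frac{1-e^{-2a}}{2a}+e^{1/8}\bigl[\Phi(\tfrac12)+e^{-2a}\Phi(-\tfrac12)\bigr]=1.453\ldots
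\]
Letting $\theta\uparrow1$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:long-lower}
For each $\gamma>0$ there are admissible laws $\nu$ such that, as $T\to\infty$,
\[
\inf_{\alpha\in\R^T}\nu(\alpha\cdot z\le0)\ge\Bigl(1+\frac{c\mu}{1+\mu}\Bigr)\ell-o(1).
\]
\end{theorem}

\begin{proof}
All $o(1)$ terms below are uniform in $\alpha$. We use the standard bounds
$\phi(\mu)/(1+\mu)\le\ell\le C\phi(\mu)/(1+\mu)$.

\emph{Step 1: independent signs.}
Let $\nu_0$ be the law of independent signs with mean $\delta$; the symbols $\PP$ and $\E$ refer
to it. Put $Z=T^{-1/2}\sum_tz_t$, $\A=\{\alpha\cdot z\le0\}$ and $\B=\{Z<0\}$, so that
$\PP(\B)\to\ell$. If $z\in\B\setminus\A$, then $-z\in\A\setminus\B$, and
\[
\frac{\nu_0(-z)}{\nu_0(z)}=\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^{\sqrt T|Z|}\ge1+2\mu|Z| .
\]
Hence $\PP(\A)-\PP(\B)\ge2\mu\,\E[|Z|;\B\setminus\A]$. In particular $\PP(\A)\ge\ell-o(1)$. For
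fixed $b>0$ we have $\PP(-b<Z<0)\le b\phi(\mu)+o(1)$, and therefore
\begin{equation}\label{eq:stable}
\PP(\B\setminus\A)\le\frac{\PP(\A)-\ell}{2\mu b}+(1+\mu)b\ell+o(1).
\end{equation}

\emph{Step 2: freezing.}
Let $s=1/(2+\mu^2)$ and $k=\lfloor(1-s)T\rfloor$. Define
\[
\hat z=(z_1,\dots,z_k,\delta,\dots,\delta),\qquad
G=\Bigl\{T^{-1/2}\sum_t\hat z_t\le-2\sqrt s\Bigr\}.
\]
Let $\nu_1$ be the law of the vector that equals $\hat z$ on $G$ and $z$ elsewhere. It is
admissible.

Given the first $k$ moves, $Y=\alpha\cdot(z-\hat z)$ is centered and satisfies
$\E Y^4\le3(\E Y^2)^2$. If $Y$ is not identically zero, the Cauchy--Schwarz and H\"older
inequalities give
\[
\PP(Y\ge0)\ge\frac{(\E|Y|)^2}{4\,\E Y^2}\ge\frac{(\E Y^2)^2}{4\,\E Y^4}\ge\frac1{12}.
\]
So if $\alpha\cdot\hat z>0$, the complement of $\A$ has conditional probability at least
$\frac1{12}$. On $G$, the complement of $\B$ has conditional probability at most
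$\Phi(-2)+o(1)<\frac1{24}$. Thus on $G\cap\{\alpha\cdot\hat z>0\}$ the event $\B\setminus\A$ has
conditional probability at least $\frac1{24}$. It follows that
\begin{equation}\label{eq:frozen}
\nu_1(\A)=\PP(G,\ \alpha\cdot\hat z\le0)+\PP(\A\setminus G)
\ge\PP(\B)+\PP(G\setminus\B)-24\,\PP(\B\setminus\A).
\end{equation}
By the central limit theorem,
\begin{align*}
\lim_{T\to\infty}\PP(G\setminus\B)
&\ge\Phi(-3)\,\PP\bigl(-3\sqrt s\le\mu+W_{1-s}\le-2\sqrt s\bigr)\\
&\ge\Phi(-3)\sqrt s\;\phi\Bigl(\frac{\mu+3\sqrt s}{\sqrt{1-s}}\Bigr)\ge c_0\ell
\end{align*}
for an absolute $c_0\in(0,1)$. The last step uses $(\mu+3\sqrt s)^2/(1-s)\le\mu^2+23$.

\emph{Step 3: mixing.}
Set
\[
b=\frac{c_0}{100(1+\mu)},\qquad\eta=\frac{c_0\mu b}{50},\qquad
\nu=\Bigl(1-\frac\eta4\Bigr)\nu_0+\frac\eta4\nu_1 .
\]
If $\nu_0(\A)>(1+\eta)\ell$, then $\nu(\A)\ge(1+\eta/2)\ell$. Otherwise \eqref{eq:stable} gives
$\PP(\B\setminus\A)\le c_0\ell/50+o(1)$, and \eqref{eq:frozen} gives
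$\nu_1(\A)\ge(1+c_0/2)\ell-o(1)$. Since $\nu_0(\A)\ge\ell-o(1)$, we then have
$\nu(\A)\ge(1+c_0\eta/8)\ell-o(1)$. As $\eta$ is an absolute multiple of $\mu/(1+\mu)$, the
theorem follows.
\end{proof}

Theorem~\ref{thm:all} follows from Theorems~\ref{thm:red}, \ref{thm:long-upper}
and~\ref{thm:long-lower}.

\end{document}
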